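\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{thmnum}{Theorem}
\newtheorem{cornum}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{CUR Intersections, Rank Estimation, and Adaptive Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article determines how many entries of a low-rank matrix in Gaussian noise must be read in order to find its rank. For incoherent $m\times n$ matrices whose nonzero singular values are at least $\theta\sqrt{mn}$ times the noise level, there is a sharp threshold at $\theta^{-4}$ entries as $\theta\to0$. Above it, the intersection matrix of a random CUR approximation reveals the rank. Below it, every algorithm fails with probability bounded away from zero, even if it chooses each entry after seeing all earlier ones. Moreover, an algorithm which attains the threshold must, on pure noise, read essentially a submatrix. These results follow from a general theorem which says that adaptive sampling cannot lower the spectral detection threshold of a random rank-one matrix. As a further consequence, estimating the spectral norm of an $n\times n$ sign matrix to within $\eps n$ requires on the order of $\eps^{-4}$ entries, which is optimal up to logarithmic factors.
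\end{abstract}

\maketitle

\section{Introduction}

Large data matrices are often modelled as $\tilde A=A+E$, where $A$ has low rank and $E$ is noise. When entries are expensive to measure or compute, one would like to learn about $A$ from a small part of $\tilde A$. The CUR decomposition suggests which part to use. If $C$ and $R$ are column and row submatrices of $A$ with intersection $U$, then $A=CU^\dagger R$ precisely when $\rank(U)=\rank(A)$.

Hamm and Huang \cite{HH} study what remains of this identity in the presence of noise; see \cite{Huang} for a recent refinement. Their main perturbation bound concerns $\tilde C\tilde U_k^\dagger\tilde R$, in which the noisy intersection $\tilde U$ is truncated to the rank $k$ of $A$. Their experiments show that the error grows when $k$ is overestimated. They therefore close with an algorithm which estimates $k$, under Gaussian noise, by counting the large singular values of $\tilde U$. This leads to a basic question: \textit{is a submatrix the right place to look for the rank?}

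There are reasons for doubt. A submatrix is only one of many sampling patterns, and for testing the rank of a noiseless matrix it is known to be wasteful \cite{BLWZ}. More importantly, practical CUR methods are \textit{adaptive}. An algorithm may screen many rows and keep the promising ones, or spend its next query wherever its current low-rank fit makes the boldest prediction. In the search for cliques in random graphs, adaptivity of this kind improves the leading constant \cite{Feige}.

We show that for rank estimation no such strategy improves on a random submatrix, even in the leading constant. We also show that submatrices are essentially the only optimal patterns. The main work is a lower bound on the likelihood ratio of an adaptively sampled matrix which remains valid all the way up to the spectral threshold.

\section{Main Results}

We state the results informally here and point to their full versions. Throughout, $E$ has independent $N(0,\sigma^2)$ entries with $\sigma$ known, and we rescale so that $\sigma=1$. Algorithms may be randomized and fully adaptive, and their running time is unrestricted.

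\subsection{A Sharp Threshold for Rank Estimation}

Consider incoherent matrices of low rank whose nonzero singular values are at least $\theta\sqrt{mn}$. Thus $\theta$ is the size of a typical entry of the weakest component, relative to the noise. We let $\theta\to0$.

\begin{thmnum}[Theorems \ref{THM:Upper} and \ref{THM:Lower}]\label{THM:IntroA}
Fix $\eps\in(0,1)$.
\begin{enumerate}[(i)]
\item A uniformly random square submatrix $\tilde U$ with $(1+\eps)\theta^{-4}$ entries determines $\rank(A)$ with probability tending to $1$.
\item Every algorithm which reads at most $(1-\eps)\theta^{-4}$ entries has worst-case error probability bounded away from $0$.
\end{enumerate}
\end{thmnum}

Part (i) is an application of the Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{BBP,BGN}. Part (ii) is the new statement. For comparison, the standard relative entropy argument for adaptive sensing, as in \cite{ACD}, gives a lower bound of order only $\theta^{-2}$.

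\subsection{Characterization of Optimal Sampling Patterns}

Let $\Omega$ be the set of positions which an algorithm reads.

\begin{thmnum}[Theorem \ref{THM:Pattern}]\label{THM:IntroB}
Suppose that an algorithm reads at most $(1+\eps)\theta^{-4}$ entries and finds the rank with probability tending to $1$. Then on pure noise, with probability tending to $1$, the set $\Omega$ differs from a set of the form $I\times J$ in at most $5\eps\theta^{-4}$ positions.
\end{thmnum}

\subsection{Stability of the Spectral Threshold under Adaptive Sampling}

Both lower bounds come from one nonasymptotic statement. Let $\one_\Omega$ be the $0/1$ matrix supported on $\Omega$.

\begin{thmnum}[Theorem \ref{THM:Key}]\label{THM:IntroC}
Let $u,v$ be independent standard Gaussian vectors, and fix $\lambda<1$. An algorithm which reads $O(\theta^{-4})$ entries and keeps $\theta^2\|\one_\Omega\|_2\leq\lambda$ cannot distinguish $E$ from $\theta uv^*+E$ with vanishing error probability.
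\end{thmnum}

For a fixed submatrix, $\theta^2\|\one_\Omega\|_2=1$ is the BBP threshold. The point is that $\Omega$ may now depend on the noise through any adaptive rule. One consequence does not involve a noise model at all.

\begin{cornum}[Corollary \ref{COR:Sign}]
Estimating the spectral norm of a matrix in $\{\pm1\}^{n\times n}$ to within $\eps n$ requires $\gtrsim\eps^{-4}$ adaptively chosen entries, provided $n\geq9\eps^{-2}$.
\end{cornum}

This matches, up to logarithmic factors, the submatrix algorithm of Swartworth and Woodruff \cite{SW25}.

\subsection{Layout}

Section \ref{SEC:Notation} fixes notation. Section \ref{SEC:Rank} describes the model, proves Theorem \ref{THM:IntroA}(i), and reviews earlier work. Section \ref{SEC:Likelihood} proves Theorem \ref{THM:IntroC}, and Section \ref{SEC:Sampling} derives the remaining results from it. The Appendix proves the form of the BBP transition used in Section \ref{SEC:Rank}.

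\section{Notations}\label{SEC:Notation}

All matrices are real, and $X^*$ is the transpose of $X$. We write $X(I,J)$ for the submatrix with rows in $I$ and columns in $J$, and $\sigma_i(X)$ for the $i$--th largest singular value. The spectral and Frobenius norms are $\|X\|_2$ and $\|X\|_F$, and $\langle X,Y\rangle=\tr(X^*Y)$. The symbol $\preceq$ denotes the positive semidefinite order. By contrast, absolute values, suprema, and the symbol $\leq$ act on matrices \textit{entrywise}.

The entrywise product is $X\circ Y$, and we set
\[ |X|_4:=\Big(\sum_{a,b}X_{ab}^4\Big)^{1/4},\qquad\text{so that}\qquad |X|_4^2=\|X\circ X\|_F.\]
The vector of diagonal entries of $X$ is $\diag X$, and $D_y$ is the diagonal matrix with diagonal $y$. We will often use that $0\leq X\leq Y$ implies $\|X\|_2\leq\|Y\|_2$. By the Schur product theorem, $0\preceq X\preceq Y$ implies $0\preceq X\circ X\preceq Y\circ Y$.

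We write $f\lesssim g$ if $f\leq cg$ for a universal constant $c$. A continuous local martingale $X$ which starts at $0$ and has quadratic variation $[X]$ satisfies
\begin{equation}\label{EQ:BDG}
\E\sup_t|X_t|^p\lesssim\E[X]^{p/2}\quad(p=2,4),\qquad \Prob\Big(\sup_t|X_t|\geq a,\ [X]\leq b\Big)\leq\frac{b}{a^2}.
\end{equation}
These are the Burkholder--Davis--Gundy and Doob inequalities \cite[Chapters II and IV]{RY}.

\section{Rank Estimation from the Intersection Matrix}\label{SEC:Rank}

\subsection{The Model}

Let $\mathcal M$ consist of the zero matrix and all $A\in\R^{m\times n}$ of rank $1\leq r\leq k$ whose truncated SVD $A=W_r\Sigma_rV_r^*$ satisfies
\[\sigma_r(A)\geq\theta\sqrt{mn},\qquad \max_i\|W_r(i,:)\|_2^2\leq\frac{\mu r}{m},\qquad\max_j\|V_r(j,:)\|_2^2\leq\frac{\mu r}{n}.\]
Some incoherence assumption is needed, since a matrix with one nonzero entry is invisible to sampling. In all statements about $\mathcal M$, the parameters $m,n,\mu$ and $k\geq1$ may depend on $\theta$, and we assume
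\begin{equation}\label{EQ:Regime}
\theta\to0,\quad \min\{m,n\}\geq2\theta^{-2},\quad\mu\geq11\log(1/\theta),\quad \mu k\log(2k)=o(\theta^{-2}).
\end{equation}
There is no upper bound on $m$, $n$, or the condition number of $A$.

An \textit{algorithm} reads entries of $\tilde A=A+E$ one at a time. Each position, the decision to stop, and the output are measurable functions of a random seed and the values read so far. The seed and the values form the \textit{transcript}. Reading an entry twice returns the same value, so we assume that the positions are distinct. The \textit{error probability} of an algorithm is
\[\sup_{A\in\mathcal M}\Prob\big(\text{output}\neq\rank(A)\big).\]

\subsection{Thresholding the Singular Values of $\tilde U$}

The algorithm of \cite{HH} keeps the singular values of $\tilde U$ which exceed $2\sqrt{|I||J|}$. To see components with small $\theta$, the cutoff must be moved to the edge of the noise spectrum. For fixed $r$ and fixed normalized singular values, the following lemma is contained in \cite{BGN}. We prove the version we need in Appendix \ref{SEC:Appendix}.

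\begin{lemma}\label{LEM:BBP}
Fix $1<a<b$ and let $d\to\infty$. Let $U\in\R^{d\times d}$ have rank $r=o(d)$, with all nonzero singular values at least $b\sqrt d$, and let $Z$ have independent $N(0,1)$ entries. Then with probability tending to $1$, exactly $r$ singular values of $U+Z$ exceed $(a+1/a)\sqrt d$.
\end{lemma}

\begin{theorem}\label{THM:Upper}
Assume \eqref{EQ:Regime} and fix $\eps\in(0,1)$. Let $d=\lfloor\sqrt{1+\eps}\,\theta^{-2}\rfloor$ and $a=(1+\eps)^{1/8}$. Choose sets $I$ and $J$ of $d$ rows and $d$ columns uniformly at random, and output the number of singular values of $\tilde U=\tilde A(I,J)$ which exceed $(a+1/a)\sqrt d$. This algorithm reads at most $(1+\eps)\theta^{-4}$ entries, and its error probability tends to $0$.
\end{theorem}

\begin{proof}
For $A=0$, apply Lemma \ref{LEM:BBP} with $r=0$. Otherwise fix $\gamma\in(0,1)$. The matrix Chernoff bound for sampling without replacement \cite[Theorem 2.2]{Tropp} gives
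\[\Prob\Big(\sigma_r(W_r(I,:))^2\leq(1-\gamma)\frac dm\Big)\leq r\exp\Big(-\frac{\gamma^2d}{2\mu r}\Big)=o(1),\]
and likewise for $V_r(J,:)$. Hence, with probability $1-o(1)$, the matrix $U=A(I,J)$ has rank $r$ and
\[\sigma_r(U)\geq(1-\gamma)\theta d=(1-\gamma-o(1))\,a^2\sqrt d.\]
Choose $\gamma$ with $(1-\gamma)a>1$, and apply Lemma \ref{LEM:BBP} conditionally on $I$ and $J$.
\end{proof}

Since $\rank(U)=\rank(A)$ on the same event, these rows and columns also give an exact decomposition $A=CU^\dagger R$.

\subsection{A History}\label{SUBSEC:History}

Counting the singular values beyond the noise edge is a standard way to estimate rank \cite{KN}. For a fully observed matrix, the impossibility of reliable detection below the BBP threshold was proved in various spiked models in \cite{OMH,PWBM,EJ}. Saade, Krzakala, and Zdeborov\'a \cite{SKZ} study rank estimation from uniformly scattered entries by means of the Bethe Hessian. Guionnet, Ko, Krzakala, and Zdeborov\'a \cite{GKKZ} relate recovery under an inhomogeneous noise profile to the norm of that profile. In all of these works the observed positions are independent of the data. The usual second moment calculation relies on this independence, since it averages over two copies of the signal with $\Omega$ held fixed.

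Lower bounds for adaptive matrix--vector products, such as \cite{SER,Zhang}, exploit the rotation invariance of the unobserved part of a Gaussian matrix, which entry queries destroy. Entry queries have been studied, up to constant or logarithmic factors, for planted cliques and dense subgraphs \cite{RS,HMP}. Mardia, Verchand, and Wein \cite{MVW} find the critical exponent for nonadaptive low-degree tests of a planted clique.

For eigenvalue estimation with bounded entries, the sampling bounds of \cite{BDDMR} were improved in \cite{SW25} to $\eps^{-4}$ entries, up to logarithms. The lower bounds known to us are of order $\eps^{-2}$ for entry queries \cite{BCJ}, and of order $\eps^{-4}$ for principal submatrices and, with error $\eps\|A\|_F$, for nonadaptive linear sketches \cite{SW23,SW25}. We are not aware of an earlier sharp detection threshold for a spiked matrix under adaptive entry queries.

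Our proof borrows several ideas. The process $G_t$ below is a resolvent which evolves as a martingale, as in the random characteristics of von Soosten and Warzel \cite{vSW}, and its inverse resembles the Bethe Hessian. Following a posterior covariance in continuous time is in the spirit of Eldan's stochastic localization \cite{Eldan}. The errors from different time intervals are combined by an almost orthogonality argument of Cotlar--Stein type.

\section{Perturbation Analysis for the Likelihood Ratio}\label{SEC:Likelihood}

In this section $\theta>0$, $m$, and $n$ are arbitrary. Let $\Prob_0$ be the law of the transcript when $\tilde A=E$. Let $\Prob_\theta$ be its law when $\tilde A=\theta uv^*+E$, where $u$ and $v$ are standard Gaussian vectors, independent of each other and of $E$. Fix $\lambda\in(0,1)$ and $\kappa>0$, and put
\[\Lambda:=\frac{2}{1-\lambda},\qquad q:=\kappa\theta^{-4},\qquad N:=m+n.\]

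Our goal is to show that $L=d\Prob_\theta/d\Prob_0$ is rarely small under $\Prob_0$. We compare the posterior law of $(u,v)$ with a Gaussian law $N(0,G)$, where $G$ is updated as entries arrive. The comparison works as long as $K=G\circ G$ stays bounded. If $M$ records the positions read so far, then formally $K^{-1}+M$ is conserved. This suggests that $K\approx(\Id-M)^{-1}$, which explains the threshold. We can prove the conservation law only over short time intervals, and only in directions chosen in advance. We will see that this suffices, provided $G$ is modified a bounded number of times.

\subsection{Preliminaries from Matrix Analysis}

\begin{lemma}\label{LEM:Hadamard}
Let $G\succ0$ and $K=G\circ G$. Let $X$ be symmetric and $S=G^{1/2}XG^{1/2}$. Then the following hold:
\begin{enumerate}[(i)]
\item $\diag(GD_yG)=Ky$ and $\|G^{1/2}D_yG^{1/2}\|_F^2=y^*Ky$ for every vector $y$;
\item $\|\diag S\|_2^2\leq\|K\|_2\|X\|_F^2$;
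\item $|S|_4^2\leq4\|K\|_2\|X\|_2\|X\|_F$;
\item $|GD_wG|_4\leq2\|K\|_2$ for every unit vector $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) is a direct computation. Item (ii) follows from (i) and the identity $y^*\diag S=\langle G^{1/2}D_yG^{1/2},X\rangle$.

For (iii), suppose first that $X\succeq0$. Then $0\preceq S\preceq\|X\|_2G$, so $0\preceq S\circ S\preceq\|X\|_2^2K$. By (ii),
\[|S|_4^4=\|S\circ S\|_F^2\leq\|S\circ S\|_2\tr(S\circ S)\leq\|K\|_2^2\|X\|_2^2\|X\|_F^2.\]
In general, split $X$ into its positive and negative parts and use the triangle inequality. Item (iv) is (iii) with $X=G^{1/2}D_wG^{1/2}$.
\end{proof}

It is convenient to work with a bounded version of $K^{-1}+M$. For $K\succ0$ and symmetric $M$ with $\|M\|_2\leq\lambda$, define
\[\Phi=\Phi(K,M):=(K^{-1}+\Id+M)^{-1}.\]
Note that $\Phi(\Id,0)=\frac12\Id$.

\begin{lemma}\label{LEM:Phi}
The following hold:
\begin{enumerate}[(i)]
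\item $0\prec\Phi\preceq\frac\Lambda2\Id$ and $\|K^{-1}\Phi\|_2\leq2\Lambda$;
\item $\|\Phi(K',M')-\Phi(K,M)\|\leq4\Lambda^2(\|K'-K\|+\|M'-M\|)$ in both the spectral and the Frobenius norm;
\item for every vector $z$,
\[z^*\Phi z=\min_y\big\{y^*Ky+(z-y)^*(\Id+M)^{-1}(z-y)\big\},\]
and the minimum is attained at $y=K^{-1}\Phi z$;
\item if $\Phi\preceq(\frac12+\frac1{4\Lambda})\Id$, then $\|K\|_2\leq\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $\Id+M\succeq\frac2\Lambda\Id$ and $K^{-1}\Phi=\Id-(\Id+M)\Phi$. Item (ii) then follows from
\[\Phi'-\Phi=\Phi'K'^{-1}(K'-K)K^{-1}\Phi-\Phi'(M'-M)\Phi.\]
In (iii), the gradient vanishes when $Ky=(\Id+M)^{-1}(z-y)$. Both sides then equal $\Phi z$, and the value is $z^*\Phi z$. In (iv), we have $\Phi^{-1}\succeq(2-\frac1\Lambda)\Id$, whence $K^{-1}\succeq(1-\lambda-\frac1\Lambda)\Id=\frac1\Lambda\Id$.
\end{proof}

A \textit{halving} replaces $G$ by $G^{1/2}(\Id-\frac12ww^*)G^{1/2}$ for a unit vector $w$. It divides $\det G$ by $2$, and it decreases $G$, $K=G\circ G$, and $\Phi(K,M)$ in the semidefinite order. We call a unit vector $z$ \textit{$\xi$--diffuse} for $(G,M)$ if
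\[\|G^{1/2}D_yG^{1/2}\|_2\leq\xi,\qquad\text{where } y=K^{-1}\Phi z.\]
The conservation law will hold in diffuse directions. The next lemma makes prescribed directions diffuse, using a number of halvings which does not depend on $N$.

\begin{lemma}\label{LEM:Halving}
Let $z_1,\dots,z_p$ be unit vectors and $\xi>0$. After at most $p\Lambda/\xi^2$ suitable halvings, all of them are $\xi$--diffuse.
\end{lemma}

\begin{proof}
Suppose that some $z_l$ is not $\xi$--diffuse, and let $y=K^{-1}\Phi z_l$. Then $X=G^{1/2}D_yG^{1/2}$ has a unit eigenvector $w$ whose eigenvalue $\chi$ satisfies $|\chi|>\xi$. After the halving along $w$, the new matrix $K'$ satisfies
\[y^*K'y=\tr\big[\big((\Id-\tfrac12ww^*)X\big)^2\big]=y^*Ky-\tfrac34\chi^2.\]
Using the same $y$ in Lemma \ref{LEM:Phi}(iii) shows that $z_l^*\Phi z_l$ drops by at least $\frac34\xi^2$. No other term of $\sum_lz_l^*\Phi z_l$ increases. This sum always lies in $[0,p\Lambda/2]$, which bounds the number of repetitions.
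\end{proof}

\subsection{A Gaussian Approximation of the Posterior}

Until Theorem \ref{THM:Key}, fix an algorithm which always satisfies
\begin{equation}\label{EQ:Constraint}
|\Omega|\leq q\qquad\text{and}\qquad\theta^2\|\one_\Omega\|_2\leq\lambda.
\end{equation}
Label the rows by $1,\dots,m$ and the columns by $m+1,\dots,N$, and write $x=(u,v)\in\R^N$. All probabilities below are computed under $\Prob_0$.

The values read are then independent standard Gaussians. We may therefore realize the $l$--th value as $\beta_l-\beta_{l-1}$ for a Brownian motion $\beta$, with the seed known at time $0$. For $t\in(l-1,l]$, let $(i,j)=(i_t,j_t)$ be the $l$--th position read, and put
\[B_t:=e_ie_j^*+e_je_i^*,\qquad M_t:=\theta^2\int_0^tB_s\,ds.\]
After the algorithm stops, $B_t$ and all integrands involving $(i,j)$ are taken to be $0$. The process $B$ is predictable. The matrix $M_t$ has zero diagonal and is entrywise nondecreasing. By \eqref{EQ:Constraint}, and because no position is used for more than one unit of time,
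\begin{equation}\label{EQ:M}
\|M_t\|_2\leq\lambda,\qquad\|M_t-M_s\|_F^2\leq2\theta^4(t-s)\qquad(0\leq s\leq t\leq q).
\end{equation}

Let $p_G$ be the density of $N(0,G)$. Multiplying the conditional densities of the successive values gives
\[L=\int\ell_q(x)\,p_{\Id}(x)\,dx,\qquad\log\ell_t(x)=\theta\int_0^tx_ix_j\,d\beta-\frac{\theta^2}2\int_0^tx_i^2x_j^2\,ds.\]
We let the covariance evolve by
\begin{equation}\label{EQ:Flow}
dG_t=\theta\,G_tB_tG_t\,d\beta_t,
\end{equation}
and write $K_t=G_t\circ G_t$ and $\Phi_t=\Phi(K_t,M_t)$. The solution exists as long as it remains bounded. It\^o's formula gives
\begin{equation}\label{EQ:Ito}
\begin{aligned}
d(G^{-1})&=-\theta B\,d\beta+\theta^2BGB\,dt,\\
d\log\det G&=2\theta G_{ij}\,d\beta-\theta^2(G_{ii}G_{jj}+G_{ij}^2)\,dt.
\end{aligned}
\end{equation}
By the second identity, a bounded solution which starts positive definite stays positive definite.

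\begin{proposition}\label{PROP:Likelihood}
Let $G$ be an adapted process which starts at $\Id$ and follows \eqref{EQ:Flow}, apart from $H$ halvings. Put $\Gamma=\sup_{t\leq q}|G_t-\Id|$. On the event that $G$ is defined up to time $q$,
\[\log L\geq\theta\int_0^qG_{ij}\,d\beta-\|\diag\Gamma\|_2^2-2\sqrt\kappa\,|\Gamma|_4^2-H,\]
and the stochastic integral has quadratic variation at most $\sqrt\kappa\,|\Gamma|_4^2$.
\end{proposition}

\begin{proof}
Let $\Psi_t(x)=\log\big(\ell_t(x)p_{\Id}(x)/p_{G_t}(x)\big)$. We have
\[x^*BGBx=G_{jj}x_i^2+G_{ii}x_j^2+2G_{ij}x_ix_j.\]
Between halvings, the terms $\theta x_ix_j\,d\beta$ cancel by \eqref{EQ:Ito}, leaving
\[d\Psi_t(x)=\theta G_{ij}\,d\beta-\frac{\theta^2}2\Big\{(x_i^2-G_{ii})(x_j^2-G_{jj})-2G_{ij}x_ix_j+G_{ij}^2\Big\}\,dt.\]
A halving increases $G^{-1}$ and halves $\det G$, so it lowers $\Psi(x)$ by at most $\frac12\log2$.

Put $F=G_q$. By Jensen's inequality,
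\[\log L=\log\int e^{\Psi_q}p_F\geq\int\Psi_q\,p_F.\]
The average of the expression in braces against $p_F$ is
\[(F_{ii}-G_{ii})(F_{jj}-G_{jj})+2F_{ij}^2-2G_{ij}F_{ij}+G_{ij}^2\leq4\Gamma_{ii}\Gamma_{jj}+5\Gamma_{ij}^2.\]
For every symmetric matrix $X$ we have $\theta^2\int_0^qX_{ij}\,dt=\frac12\langle M_q,X\rangle$. Thus the $dt$ term costs at most
\[(\diag\Gamma)^*M_q(\diag\Gamma)+\tfrac54\langle M_q,\Gamma\circ\Gamma\rangle,\]
and the quadratic variation is at most $\frac12\langle M_q,\Gamma\circ\Gamma\rangle$. To conclude, use $\|M_q\|_2\leq1$ and $\|M_q\|_F\leq\sqrt{2\kappa}$.
\end{proof}

\subsection{Estimates on a Short Time Interval}

Fix times $t_0<t_1$ and a number $h$ such that $\Delta:=M_{t_1}-M_{t_0}$ always satisfies $\|\Delta\|_F\leq h$. Start \eqref{EQ:Flow} from a matrix $G_{t_0}\succ0$ which is known at time $t_0$ and satisfies $\|K_{t_0}\|_2\leq\Lambda$. Given $\eta\in(0,1]$, put
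\[\Theta_t:=\sup_{t_0\leq s\leq t}|G_s-G_{t_0}|,\qquad\tau:=\min\big\{t_1,\ \inf\{t:|\Theta_t|_4\geq\eta\}\big\}.\]

\begin{proposition}\label{PROP:Window}
There is a universal $c_0\in(0,1)$ such that if $\Lambda h\leq c_0$, then the following hold conditionally on the past at time $t_0$:
\begin{enumerate}[(i)]
\item $\Prob(\tau<t_1)\lesssim\Lambda^8h^4/\eta^8$;
\item $\E\|\diag\Theta_\tau\|_2^2\lesssim\Lambda h\,(|G_{t_0}-\Id|_4+1)^2$;
\item $\|\Phi_\tau-\Phi_{t_0}\|_2\leq4\Lambda^2(3\Lambda\eta+h)$;
\item if $z$ is known at time $t_0$ and is $\xi$--diffuse for $(G_{t_0},M_{t_0})$, then
\[\E\|(\Phi_\tau-\Phi_{t_0})z\|_2^2\lesssim\Lambda^4\xi.\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar K=\sup_{[t_0,\tau]}K_t$. Since $\bar K\leq2K_{t_0}+2\Theta_\tau\circ\Theta_\tau$ and $\Lambda\geq2$, we have $\|\bar K\|_2\leq3\Lambda$. From
\[dG_{ab}=\theta(G_{ai}G_{jb}+G_{aj}G_{ib})\,d\beta\]
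we see that the quadratic variations on $[t_0,\tau]$ satisfy
\begin{equation}\label{EQ:QV}
[G_{ab}]\leq2(\bar K\Delta\bar K)_{ab},\qquad\text{where}\quad\|\bar K\Delta\bar K\|_F\leq9\Lambda^2h.
\end{equation}

To see (i), let $\rho\in[t_0,\tau]$ be a stopping time. Apply \eqref{EQ:BDG} with $p=4$ to each entry and sum. Conditionally on the past at time $\rho$, this gives
\[\E\Big|\sup_{[\rho,\tau]}|G_t-G_\rho|\Big|_4^4\lesssim\Lambda^4h^2.\]
Hence the norm on the left reaches $\eta/2$ with conditional probability $\lesssim\Lambda^4h^2/\eta^4$. If $\tau<t_1$, this happens twice in succession: first for $\rho=t_0$, and then for the time $\rho$ at which $|\Theta_t|_4$ reaches $\eta/2$. Multiplying the two bounds proves (i).

For (ii), equations \eqref{EQ:BDG} and \eqref{EQ:QV} give $\E\|\diag\Theta_\tau\|_2^2\lesssim\E\tr(\Delta\bar K^2)$. Split $\bar K=K'+K''$ into its diagonal and off-diagonal parts. As $\Delta$ has zero diagonal,
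\[\tr(\Delta\bar K^2)=\tr(\Delta K'K'')+\tr(\Delta K''\bar K)\leq6\Lambda h\|K''\|_F.\]
It remains to note that $\|K''\|_F\leq(|G_{t_0}-\Id|_4+1)^2$.

For (iii), let $X=G_\tau-G_{t_0}$, so that $K_\tau-K_{t_0}=2G_{t_0}\circ X+X\circ X$. We have $\|X\circ X\|_2\leq\eta^2$, and the Cauchy--Schwarz inequality gives $\|G_{t_0}\circ X\|_2^2\leq\|K_{t_0}\|_2\|X\circ X\|_2$. Thus $\|K_\tau-K_{t_0}\|_2\leq3\Lambda\eta$, and Lemma \ref{LEM:Phi}(ii) applies.

We turn to (iv), which is the conservation law. Put
\[s=\Phi_{t_0}z,\qquad y=K_{t_0}^{-1}s=z-(\Id+M_{t_0})s.\]
On $[t_0,\tau]$, define $Y_t$ and $S_t$ by the linear differential equation
\[Y_{t_0}=D_y,\qquad\frac{dY_t}{dt}=-\theta^2B_tS_tB_t,\qquad S_t=G_tY_tG_t.\]
The coefficients are bounded, so both processes are bounded. In It\^o's formula for $S$, the term $dG\,Y\,dG$ cancels against $G\,dY\,G$. Thus $S$ is a martingale:
\[dS=\theta(GBS+SBG)\,d\beta.\]
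We have $\diag S_{t_0}=s$. Moreover, $y^*K_{t_0}y\leq z^*\Phi_{t_0}z\leq\Lambda$ by Lemma \ref{LEM:Phi}. Since $z$ is diffuse, Lemma \ref{LEM:Hadamard} gives
\begin{equation}\label{EQ:S0}
|S_{t_0}|_4^2\leq4\Lambda^{3/2}\xi.
\end{equation}

We first show that $S$ stays small. Let $\bar S=\sup_{[t_0,\tau]}|S_t|$ and $Q=\bar S\circ\bar S$. Then $[S_{ab}]\leq4(\bar K\Delta Q+Q\Delta\bar K)_{ab}$. The matrix on the right has both Frobenius norm and trace at most $24\Lambda h|\bar S|_4^2$. By \eqref{EQ:BDG} with $p=4$,
\[\E|\bar S|_4^4\lesssim|S_{t_0}|_4^4+\Lambda^2h^2\,\E|\bar S|_4^4.\]
If $c_0$ is small enough, the last term can be absorbed into the left side. Let $\omega=\sup_{[t_0,\tau]}|\diag S_t-s|$. Applying \eqref{EQ:BDG} with $p=2$ to the diagonal entries, we conclude that
\begin{equation}\label{EQ:Ssmall}
\E|\bar S|_4^2+\E\|\omega\|_2^2\lesssim|S_{t_0}|_4^2.
\end{equation}

Next we compute $\diag S_\tau$ from $S_\tau=G_\tau Y_\tau G_\tau$. The matrix $BSB$ has diagonal $B\diag S$ and off-diagonal part $S_{ij}B$. Consequently
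\[\diag Y_\tau=z-(\Id+M_\tau)s+g,\qquad\text{where } |g|\leq\Delta\omega,\]
and the off-diagonal part $O$ of $Y_\tau$ satisfies $|O|\leq\Delta\circ\bar S$. For a unit vector $w$, H\"older's inequality and Lemma \ref{LEM:Hadamard}(iv) give
\[w^*\diag(G_\tau OG_\tau)=\langle O,G_\tau D_wG_\tau\rangle\leq\|\Delta\|_F\,|\bar S|_4\,|G_\tau D_wG_\tau|_4\leq6\Lambda h|\bar S|_4.\]
Since $\diag S_\tau=K_\tau\diag Y_\tau+\diag(G_\tau OG_\tau)$, the vector
\[f:=K_\tau\big(z-(\Id+M_\tau)s\big)-s\]
satisfies $\|f\|_2\leq(1+3\Lambda h)\|\omega\|_2+6\Lambda h|\bar S|_4$. Finally, the definition of $\Phi$ gives
\[\Phi_\tau K_\tau^{-1}f=\Phi_\tau z-s=(\Phi_\tau-\Phi_{t_0})z.\]
Item (iv) now follows from Lemma \ref{LEM:Phi}(i), \eqref{EQ:S0}, and \eqref{EQ:Ssmall}.
\end{proof}

\subsection{Putting it All Together}

Adding the bounds in Proposition \ref{PROP:Window}(iii) over many intervals would give nothing useful. Instead, at the start of each interval we make diffuse all directions in which $\Phi$ has already grown. By part (iv), the next error is then nearly orthogonal to them, so the errors do not accumulate in the spectral norm.

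\begin{theorem}\label{THM:Key}
For all $\lambda\in(0,1)$, $\kappa>0$, and $\delta\in(0,1)$, there is $c=c(\lambda,\kappa,\delta)>0$ with the following property. For all $m,n,\theta$, every algorithm which reads at most $\kappa\theta^{-4}$ entries, and every event $\mathcal A$ determined by its transcript,
\[\Prob_\theta(\mathcal A)\geq c\,\Big(\Prob_0\big(\mathcal A\cap\{\theta^2\|\one_\Omega\|_2\leq\lambda\}\big)-\delta\Big).\]
Moreover, the total variation distance between $\Prob_0$ and $\Prob_\theta$ tends to $0$ as $\kappa\to0$, uniformly in $m,n,\theta$ and the algorithm.
\end{theorem}

\begin{proof}
Interrupt the algorithm just before any query which would make $\theta^2\|\one_\Omega\|_2$ exceed $\lambda$. The event $\mathcal A\cap\{\theta^2\|\one_\Omega\|_2\leq\lambda\}$ is determined by the new transcript, and its probability under either model is unchanged. We may therefore assume \eqref{EQ:Constraint}, and it suffices to find $c$ with $\Prob_0(L<c)\leq\delta$. In this proof, a \textit{constant} is a number depending only on $\lambda,\kappa,\delta$.

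Put $\alpha=1/(8\Lambda)$ and $\eta=\alpha/(24\Lambda^3)$. Divide $[0,q]$ at the times $t_r=rq/T$, $0\leq r\leq T$. By \eqref{EQ:M}, we may take $h=\sqrt{2\kappa/T}$ on each interval. Choose the constant $T$ so large that $\Lambda h\leq c_0$, that $4\Lambda^2h\leq\alpha/2$, and that the bound in Proposition \ref{PROP:Window}(i) is at most $\delta/(4T)$. The last requirement can be met because $h^4=4\kappa^2/T^2$. With these choices, the bound in Proposition \ref{PROP:Window}(iii) is at most $\alpha$. Put $\zeta=\alpha/(3T)$.

We construct $G$ one interval at a time, starting from $G_0=\Id$, and abandon the construction if a step fails. We claim that there are constants $b_0,\dots,b_T$ such that, with probability at least $1-3r\delta/(4T)$, the process reaches time $t_r$ and the following hold:
\begin{enumerate}[(a)]
\item $\Phi_{t_r}\preceq(\frac12+\alpha+3r\zeta)\Id$;
\item at most $b_r$ halvings have occurred, and $\Gamma_r:=\sup_{t\leq t_r}|G_t-\Id|$ satisfies $|\Gamma_r|_4+\|\diag\Gamma_r\|_2\leq b_r$.
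\end{enumerate}
The case $r=0$ is clear. Suppose that (a) and (b) hold for some $r<T$. Since $\alpha+3r\zeta\leq1/(4\Lambda)$, Lemma \ref{LEM:Phi}(iv) gives $\|K_{t_r}\|_2\leq\Lambda$. Note that this bound does not depend on $b_r$.

By (b), we have $\|K_{t_r}-\Id\|_F\leq2b_r+b_r^2$. Lemma \ref{LEM:Phi}(ii) then bounds $\|\Phi_{t_r}-\frac12\Id\|_F$ by a constant. Hence the number of eigenvalues of $\Phi_{t_r}$ above $\frac12+\zeta$ is at most a constant $p_r$. Let $z_1,\dots,z_p$ be corresponding orthonormal eigenvectors, let $P$ be the orthogonal projection onto their span, and put $P^\perp=\Id-P$.

Use Lemma \ref{LEM:Halving} to make every $z_l$ $\xi_r$--diffuse, where the constant $\xi_r$ is chosen below. Call the resulting value of $\Phi$ $\Phi^+$. Halvings decrease $K$ and $\Phi$, so we still have $\|K\|_2\leq\Lambda$, and
\begin{equation}\label{EQ:Before}
\Phi^+-\tfrac12\Id\preceq(\alpha+3r\zeta)P+\zeta P^\perp.
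\end{equation}

Now run \eqref{EQ:Flow} on $[t_r,t_{r+1}]$, and let $\mathcal E=\Phi_\tau-\Phi^+$. By Proposition \ref{PROP:Window}, we have $\|\mathcal E\|_2\leq\alpha$ and $\E\|\mathcal EP\|_F^2\lesssim p_r\Lambda^4\xi_r$. Choose $\xi_r$ small enough and then a constant $b_r'$ large enough. By Proposition \ref{PROP:Window} and Markov's inequality, each of the events
\[\tau=t_{r+1},\qquad\|\mathcal EP\|_2\leq\zeta,\qquad\|\diag\Theta_\tau\|_2\leq b_r'\]
then fails with conditional probability at most $\delta/(4T)$. For the third event we have used that there are at most $p_r\Lambda/\xi_r^2$ new halvings, and that by Lemma \ref{LEM:Hadamard} each changes $G$ by a matrix $S$ with $|S|_4+\|\diag S\|_2\leq2\sqrt\Lambda$.

Suppose that all three events occur. The last observation and the bound $|\Theta_\tau|_4\leq1$ give (b) for $r+1$. Furthermore,
\[\mathcal E=P^\perp\mathcal EP^\perp+\mathcal EP+P\mathcal EP^\perp\preceq\alpha P^\perp+2\zeta\,\Id.\]
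Adding this to \eqref{EQ:Before} yields
\[\Phi_{t_{r+1}}-\tfrac12\Id\preceq\big(\alpha+(3r+2)\zeta\big)P+(\alpha+3\zeta)P^\perp,\]
which implies (a) for $r+1$. This proves the claim.

Thus (b) holds for $r=T$ with probability at least $1-3\delta/4$. On that event, every term in Proposition \ref{PROP:Likelihood} other than the stochastic integral is bounded by a constant, and so is the quadratic variation of the integral. By \eqref{EQ:BDG}, the integral is bounded by a constant outside a further event of probability $\delta/4$. Hence $\Prob_0(L<c)\leq\delta$ for a constant $c>0$.

For the moreover statement, let $\kappa\leq1/4$, so that \eqref{EQ:Constraint} holds with $\lambda=1/2$. Use a single interval and no halvings, with $h=\sqrt{2\kappa}$ and $\eta=h^{1/4}$. By Proposition \ref{PROP:Window}(i) and (ii), as $\kappa\to0$ the process reaches time $q$ with probability tending to $1$, and $|\Gamma|_4+\|\diag\Gamma\|_2\to0$ in probability. Proposition \ref{PROP:Likelihood} shows that $\max\{1-L,0\}\to0$ in probability. The expectation of this bounded variable is the total variation distance.
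\end{proof}

\begin{remark}
An algorithm can add any fixed matrix $A_0$ to the values it reads. Hence Theorem \ref{THM:Key} applies equally to $A_0+E$ versus $A_0+\theta uv^*+E$. Knowing some components of the signal exactly does not make a further component easier to detect.
\end{remark}

\section{Optimal Sampling for Rank Estimation}\label{SEC:Sampling}

\subsection{The Threshold}

We first pass from the Gaussian model to the class $\mathcal M$.

\begin{lemma}\label{LEM:Transfer}
Assume \eqref{EQ:Regime}, and fix $a>1$ and $\kappa>0$. If an algorithm reads at most $\kappa\theta^{-4}$ entries and has error probability $e$, then
\[\Prob_0(\text{output}=0)\geq1-e\qquad\text{and}\qquad\Prob_{a\theta}(\text{output}=0)\leq e+o(1),\]
where the $o(1)$ term does not depend on the algorithm.
\end{lemma}

\begin{proof}
The first inequality holds since $0\in\mathcal M$. For the second, condition each coordinate of $u$ and $v$ to have square at most $10\log(1/\theta)$. This changes the law of one coordinate by at most $2\theta^5$ in total variation. A coordinate may be drawn at the moment when its row or column is first read, and at most $2\kappa\theta^{-4}$ coordinates are ever drawn. Hence the law of the transcript changes by at most $4\kappa\theta$.

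For the conditioned vectors, Chebyshev's inequality shows that $\|u\|_2^2/m$ and $\|v\|_2^2/n$ tend to $1$ in probability. Since $a>1$ and $\mu\geq11\log(1/\theta)$, the rank-one matrix $a\theta uv^*$ belongs to $\mathcal M$ with probability $1-o(1)$. On any such matrix the output is $0$ with probability at most $e$.
\end{proof}

\begin{proposition}\label{PROP:Norm}
Assume \eqref{EQ:Regime}, and fix $\lambda,\delta\in(0,1)$ and $\kappa>0$. There is $c=c(\lambda,\kappa,\delta)>0$ such that every algorithm which reads at most $\kappa\theta^{-4}$ entries and has error probability $e$ satisfies
\[\Prob_0\big(\theta^2\|\one_\Omega\|_2\leq\lambda\big)\leq\delta+(1+1/c)\,e+o(1).\]
\end{proposition}

\begin{proof}
Choose $a>1$ with $a^2\lambda<1$. Apply Theorem \ref{THM:Key} to the event that the output is $0$, with $a\theta$, $a^2\lambda$, and $a^4\kappa$ in place of $\theta$, $\lambda$, and $\kappa$. Then use Lemma \ref{LEM:Transfer}.
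\end{proof}

\begin{theorem}\label{THM:Lower}
Assume \eqref{EQ:Regime}. For each $\eps\in(0,1)$ there is $c_\eps>0$ such that, for all sufficiently small $\theta$, every algorithm which reads at most $(1-\eps)\theta^{-4}$ entries has error probability at least $c_\eps$. Moreover, an algorithm which reads $o(\theta^{-4})$ entries has error probability at least $\frac12-o(1)$.
\end{theorem}

\begin{proof}
Since $\|\one_\Omega\|_2^2\leq|\Omega|$, we always have $\theta^2\|\one_\Omega\|_2\leq\sqrt{1-\eps}$. The first statement is thus Proposition \ref{PROP:Norm} with $\lambda=\sqrt{1-\eps}$, $\kappa=1$, and $\delta=1/2$. For the second, Lemma \ref{LEM:Transfer} and the last part of Theorem \ref{THM:Key} give $1-e\leq e+o(1)$.
\end{proof}

\subsection{Optimal Patterns are Submatrices}

Proposition \ref{PROP:Norm} forces $\one_\Omega$ to be nearly of rank one when the budget is nearly optimal. To pass from there to a submatrix, we take a rank-one CUR approximation of $\one_\Omega$ itself. The averaging argument below is the rank-one case of that in \cite{ZO}.

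\begin{theorem}\label{THM:Pattern}
Assume \eqref{EQ:Regime} and fix $\eps\in(0,1)$. Suppose that an algorithm reads at most $(1+\eps)\theta^{-4}$ entries and has error probability $o(1)$. If $A=0$, then with probability $1-o(1)$ there are index sets $I$ and $J$ such that the symmetric difference of $\Omega$ and $I\times J$ has at most $5\eps\theta^{-4}$ elements.
\end{theorem}

\begin{proof}
Write $X=\one_\Omega$. Since $\delta$ is arbitrary in Proposition \ref{PROP:Norm}, we have $\|X\|_2^2\geq(1-\eps/4)\theta^{-4}$ with probability $1-o(1)$. For $(i,j)\in\Omega$, the matrix $X(:,j)X(i,:)$ is the indicator of a set $I\times J$. Moreover,
\begin{align*}
\sum_{(i,j)\in\Omega}\|X-X(:,j)X(i,:)\|_F^2&\leq\sum_{i,j,a,b}(X_{ij}X_{ab}-X_{aj}X_{ib})^2\\
&=2\big(\|X\|_F^4-\|X^*X\|_F^2\big)\\
&\leq2\big(|\Omega|^2-\|X\|_2^4\big)\leq4|\Omega|\big(|\Omega|-\|X\|_2^2\big).
\end{align*}
Hence some $(i,j)\in\Omega$ gives a symmetric difference of size at most $4(|\Omega|-\|X\|_2^2)\leq5\eps\theta^{-4}$.
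\end{proof}

\subsection{Singular Values of Bounded Matrices}

\begin{corollary}\label{COR:Sign}
Let $\eps>0$ be sufficiently small and $n\geq9\eps^{-2}$. Suppose that, for every $X\in\{\pm1\}^{n\times n}$, an algorithm reads at most $q$ entries of $X$ and estimates $\|X\|_2$ to within $\eps n$ with probability at least $2/3$. Then $q\gtrsim\eps^{-4}$.
\end{corollary}

\begin{proof}
Put $\theta=100\eps$ and $X=\sign(\tilde A)$, taken entrywise. All limits are as $\eps\to0$. If $\tilde A=E$, then $X$ is a uniformly random sign matrix, so $\|X\|_2\leq3\sqrt n\leq\eps n$ with probability $1-o(1)$ \cite{BS}.

Suppose instead that $\tilde A=\theta uv^*+E$. With probability $1-o(1)$, at least half of the coordinates of each of $u$ and $v$ exceed $0.6$ in absolute value. Given such $u$ and $v$, the variable $n^{-2}\sign(u)^*X\sign(v)$ has mean at least
\[\tfrac14\Prob\big(|N(0,1)|\leq0.36\,\theta\big)\geq0.07\,\theta\]
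and standard deviation at most $1/n=o(\theta)$. Hence $\|X\|_2\geq6\eps n$ with probability $1-o(1)$.

Let $c$ be the constant of Theorem \ref{THM:Key} for $\lambda=\frac12$ and $\kappa=\delta=\frac14$. Run the algorithm $r$ times independently, and let $\mathcal A$ be the event that the median estimate is at most $3\eps n$. For a sufficiently large universal constant $r$, we have $\Prob_0(\mathcal A)\geq3/4$ and $\Prob_\theta(\mathcal A)<c/2$. By Theorem \ref{THM:Key}, this is impossible if $rq\leq\theta^{-4}/4$.
\end{proof}

\begin{remark}
We end with the limits of the argument. The constant $c_\eps$ which it produces is very small, and we have not determined the best error probability below the threshold. The Gaussian law of $u$ and $v$ is used in Proposition \ref{PROP:Likelihood}, which is why \eqref{EQ:Regime} allows logarithmic coherence. We do not know whether the threshold is the same for perfectly flat singular vectors. Finally, Theorem \ref{THM:Key} shows that below the threshold, events which are rare under $\Prob_\theta$ are also rare under $\Prob_0$. We have not proved the converse.
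\end{remark}

\begin{thebibliography}{99}

\bibitem{ACD} E. Arias-Castro, E. J. Cand\`es, and M. A. Davenport. On the fundamental limits of adaptive sensing. {\em IEEE Transactions on Information Theory}, 59(1), 2013.

\bibitem{BS} Z. Bai and J. W. Silverstein. {\em Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition, 2010.

\bibitem{BBP} J. Baik, G. Ben Arous, and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. {\em Annals of Probability}, 33(5), 2005.

\bibitem{BCJ} A. Bakshi, N. Chepurko, and R. Jayaram. Testing positive semi-definiteness via random submatrices. In {\em FOCS}, 2020.

\bibitem{BLWZ} M.-F. Balcan, Y. Li, D. P. Woodruff, and H. Zhang. Testing matrix rank, optimally. In {\em SODA}, 2019.

\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. {\em Journal of Multivariate Analysis}, 111, 2012.

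\bibitem{BDDMR} R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, and A. Ray. Sublinear time eigenvalue approximation via random sampling. In {\em ICALP}, 2023.

\bibitem{EJ} A. El Alaoui and M. I. Jordan. Detection limits in the high-dimensional spiked rectangular model. In {\em COLT}, 2018.

\bibitem{Eldan} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. {\em Geometric and Functional Analysis}, 23, 2013.

\bibitem{Feige} U. Feige, D. Gamarnik, J. Neeman, M. Z. R\'acz, and P. Tetali. Finding cliques using few probes. {\em Random Structures \& Algorithms}, 56(1), 2020.

\bibitem{GKKZ} A. Guionnet, J. Ko, F. Krzakala, and L. Zdeborov\'a. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918, 2022.

\bibitem{HH} K. Hamm and L. Huang. CUR decompositions, approximations, and perturbations. arXiv:1903.09698, 2019.

\bibitem{Huang} L. Huang. Revisiting CUR perturbation analysis: A local tangent-space expansion. arXiv:2605.13437, 2026.

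\bibitem{HMP} W. Huleihel, A. Mazumdar, and S. Pal. Random subgraph detection using queries. {\em Journal of Machine Learning Research}, 25, 2024.

\bibitem{KN} S. Kritchman and B. Nadler. Determining the number of components in a factor model from limited noisy data. {\em Chemometrics and Intelligent Laboratory Systems}, 94(1), 2008.

\bibitem{MVW} J. Mardia, K. A. Verchand, and A. S. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. In {\em COLT}, 2024.

\bibitem{OMH} A. Onatski, M. J. Moreira, and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. {\em Annals of Statistics}, 41(3), 2013.

\bibitem{PWBM} A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. {\em Annals of Statistics}, 46(5), 2018.

\bibitem{RS} M. Z. R\'acz and B. Schiffer. Finding a planted clique by adaptive probing. {\em ALEA}, 17, 2020.

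\bibitem{RY} D. Revuz and M. Yor. {\em Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem{SKZ} A. Saade, F. Krzakala, and L. Zdeborov\'a. Matrix completion from fewer entries: Spectral detectability and rank estimation. In {\em Advances in Neural Information Processing Systems}, 2015.

\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In {\em STOC}, 2018.

\bibitem{vSW} P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. {\em Electronic Communications in Probability}, 24, 2019.

\bibitem{SW23} W. Swartworth and D. P. Woodruff. Optimal eigenvalue approximation via sketching. In {\em STOC}, 2023.

\bibitem{SW25} W. Swartworth and D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. In {\em SODA}, 2025.

\bibitem{Tropp} J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. {\em Advances in Adaptive Data Analysis}, 3, 2011.

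\bibitem{Vershynin} R. Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{ZO} N. L. Zamarashkin and A. I. Osinsky. On the existence of a nearly optimal skeleton approximation of a matrix in the Frobenius norm. {\em Doklady Mathematics}, 97, 2018.

\bibitem{Zhang} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{LEM:BBP}}\label{SEC:Appendix}

Put $t=a+1/a>2$. We use two classical facts \cite{BS}: $\|Z\|_2/\sqrt d\to2$ in probability, and the symmetrized singular values of $Z/\sqrt d$ follow the semicircle law $\varrho$ on $[-2,2]$, for which $\int(t-x)^{-1}d\varrho(x)=1/a$. By Weyl's inequality, $\sigma_{r+1}(U+Z)\leq\|Z\|_2<t\sqrt d$ with probability $1-o(1)$. It remains to bound $\sigma_r(U+Z)$ from below when $r\geq1$.

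By orthogonal invariance, we may assume that
\[X:=\frac{U+Z}{\sqrt d}=\begin{bmatrix}\Sigma+Z_{11}&Z_{12}\\Z_{21}&Z_{22}\end{bmatrix},\]
where $\Sigma\succeq b\,\Id$ is $r\times r$ and diagonal, and the blocks $Z_{ij}$ have independent $N(0,1/d)$ entries. With probability $1-o(1)$, we have $\|Z_{11}\|_2=o(1)$, and the matrix
\[Q:=\begin{bmatrix}t\,\Id&-Z_{22}\\-Z_{22}^*&t\,\Id\end{bmatrix}^{-1}\]
satisfies $\|Q\|_2\leq2/(t-2)$ and $d^{-1}\tr Q=2/a+o(1)$.

For $w\in\R^r$, put $g=(Z_{21}w,Z_{12}^*w)$ and $(x',y')=Qg$, and let $x=(w,x')$ and $y=(w,y')$. Then
\begin{equation}\label{EQ:Form}
2x^*Xy-t\|x\|_2^2-t\|y\|_2^2=2w^*(\Sigma+Z_{11})w-2t\|w\|_2^2+g^*Qg.
\end{equation}
For a fixed unit vector $w$, the vector $g$ is $N(0,\Id/d)$ and is independent of $Q$. Bernstein's inequality shows that, for each fixed $\gamma>0$, the probability that $|g^*Qg-d^{-1}\tr Q|>\gamma$ is at most $2e^{-cd}$, where $c=c(\gamma,t)>0$. The unit sphere of $\R^r$ has a $\frac14$--net with at most $9^r=e^{o(d)}$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net \cite[Section 4.4]{Vershynin}. Hence $g^*Qg=2/a+o(1)$ uniformly over unit vectors $w$, with probability $1-o(1)$.

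The right side of \eqref{EQ:Form} is therefore at least $(2b-2a-o(1))\|w\|_2^2$, which is positive for $w\neq0$. The vectors $(x,y)$ form a subspace of dimension $r$. By the Courant--Fischer theorem, the matrix $\left[\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right]$ has at least $r$ eigenvalues above $t$. That is, $\sigma_r(X)>t$. \qed

\end{document}
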